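# Black-box optimisation via the tree-structured Parzen estimator with tight regret bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree-structured Parzen estimator (TPE) is one of the most widely used methods for hyper-parameter optimisation. It splits past evaluations at a quantile, fits a kernel density estimate to each part, and uses the ratio of the two densities to choose among $M$ random candidates. Despite its popularity, its rate of convergence has remained unknown. In this paper, we determine the worst-case regret of TPE with multivariate kernels and data-independent bandwidths, for $\beta$-Hölder objectives in dimension $d$. With the customary constant prior weight, the simple regret after $T$ evaluations is of exact order $(\log T)^{-\beta/d}$, which is exponentially slower than random search. With a larger prior weight, the same algorithm has cumulative regret $\tilde O(T^{(1+D)/(2+D)})$, where $D=\frac d\beta\cdot\frac M{M-1}$, even if the noise has no mean. We prove a matching lower bound for every deterministic schedule of quantiles, kernels and prior weights. TPE is therefore minimax optimal, up to logarithms, with logarithmically many candidates, and polynomially sub-optimal with any fixed number.

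## 1 Introduction

Model-based optimisers use past evaluations of an expensive function to decide where to evaluate it next. Most of their theory concerns methods that fit a regression model to the observed values. The tree-structured Parzen estimator (TPE) [1] fits no such model. It labels the best fraction of the observations as good, estimates the densities of the good points and of the rest, and prefers locations where the ratio of these densities is large. The method is the main sampler of Hyperopt and Optuna [2], and the model-based component of BOHB [3].

The components of TPE have been studied in detail by experiment [4]. To our knowledge, however, no convergence rate or regret bound is available for it. The closest guarantees concern a different algorithm, which fixes the threshold, fits a kernel least-squares classifier and adds an explicit confidence bonus [5].

Three features of TPE stand in the way of an analysis. The threshold moves, so past labels change over time. The selection rule is greedy, with no explicit uncertainty term. Finally, the rule is only applied to a few candidates, 24 by default in common implementations, and these are drawn mostly near earlier good points.

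In this paper, we analyse TPE with all three features in place. We first show that the prior which TPE mixes into its density estimates acts as an exploration bonus, because the moving threshold pulls the class probabilities below one half. At its customary weight, this prior gives convergence at a logarithmic rate and no faster. We then show that a suitable weight and bandwidth give polynomial rates, with no other change to the algorithm. Lastly, we prove that the resulting exponent is the best possible: using $M$ candidates costs as much as multiplying the dimension by $M/(M-1)$.

## 2 Background

We consider minimising an unknown function $f$ over $\mathcal X=[0,1]^d$. In round $t$, the algorithm chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\xi_t$. Given a minimiser $x^*$, the instant regret is $r_t=f(x_t)-f(x^*)$. The simple regret is $\min_{t\le T}r_t$, and the cumulative regret is $R_T=\sum_{t\le T}r_t$.

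### 2.1 Objectives and noise

**Assumption 1.** The objective belongs to the class $\mathcal F$ of functions on $\mathbb R^d$ that attain their global minimum in $\mathcal X$ and are $(\beta,L)$-Hölder, with $\beta\in(0,2]$. For $\beta\le1$, this means $|f(x)-f(x')|\le L\|x-x'\|^\beta$. For $\beta>1$, it means $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^{\beta-1}$.

**Assumption 2.** The noise variables are i.i.d. and independent of the algorithm's randomness. Their distribution function $\Phi$ has a continuous, positive derivative.

The noise law is unknown, and it need not be symmetric or have any moments. Under Gaussian noise, the minimax cumulative regret over Hölder classes is $T^{(1+d/\beta)/(2+d/\beta)}$ up to logarithmic factors [6, 7, 8].

### 2.2 The tree-structured Parzen estimator

Given a kernel $K$ and a bandwidth $h\in(0,1]$, the Parzen window centred at $x'$ is the density
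$$\kappa_h(x',x)=\frac{K((x-x')/h)}{\int_{\mathcal X}K((z-x')/h)\,dz},\qquad x\in\mathcal X.$$

**Assumption 3.** The kernel is non-negative and Lipschitz, with $K(0)>0$ and $K(z)\le C_Ke^{-\|z\|}$.

This covers the truncated Gaussian windows used in practice.

> **Algorithm 1: TPE** with quantile $\gamma$, prior weight $W>0$, bandwidths $h_t$ and $M$ candidates.
>
> For $t=0,\dots,T-1$:
> 1. Let $\mathcal G_t$ index the $n_t=\lceil\gamma t\rceil$ smallest of $y_1,\dots,y_t$, and let $\tau_t$ be the largest of these values.
> 2. Form the densities
> $$\ell_t(x)=\frac{W+\sum_{i\in\mathcal G_t}\kappa_{h_t}(x_i,x)}{W+n_t},\qquad g_t(x)=\frac{W+\sum_{i\le t,\,i\notin\mathcal G_t}\kappa_{h_t}(x_i,x)}{W+t-n_t}.$$
> 3. Draw $M$ independent candidates from $\ell_t$.
> 4. Let $x_{t+1}$ be a candidate maximising $\ell_t/g_t$, and observe $y_{t+1}$.

The term $W$ is the uniform prior on $\mathcal X$, counted as $W$ observations. The original method takes $W=1$ [1]. We write $M=\infty$ for exact maximisation of $\ell_t/g_t$ over $\mathcal X$.

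Algorithm 1 is the multivariate form of TPE [3, 4], with one data-independent bandwidth for both densities. We do not analyse the coordinate-wise densities and neighbour-based bandwidths of [1].

## 3 Analysis of TPE

In this section, we rewrite the density ratio as a classifier with a bonus and determine the regret under the customary prior weight.

### 3.1 The prior as an exploration bonus

Define the local counts and the pseudo-count
$$N_t(x)=h_t^d\sum_{i\le t}\kappa_{h_t}(x_i,x),\qquad S_t(x)=h_t^d\sum_{i\in\mathcal G_t}\kappa_{h_t}(x_i,x),\qquad w_t=Wh_t^d.$$
A fresh observation at $x$ falls below the current threshold with probability $\pi_t(x)=\Phi(\tau_t-f(x))$. As observed by Oliveira et al. [5, Lemma 1], this probability decreases in $f(x)$ for every threshold, so bounds on it can be converted into bounds on regret. The next lemma is a finite-sample form of the correspondence between density ratios and classifiers [9].

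**Lemma 1.** *The ratio $\ell_t/g_t$ is a strictly increasing function of the index $I_t=(w_t+S_t)/(2w_t+N_t)$. With $b_t=w_t/(2w_t+N_t)$, we have*
$$I_t=\pi_t+(1-2\pi_t)\,b_t+\frac{S_t-\pi_tN_t}{2w_t+N_t}.\tag{1}$$

*Proof.* The ratio is proportional to $(w_t+S_t)/(w_t+N_t-S_t)=I_t/(1-I_t)$. Multiplying both sides of (1) by $2w_t+N_t$ verifies the identity. ∎

The middle term of (1) favours rarely visited points wherever $\pi_t<1/2$. The average of $\pi_t$ over past queries is about $\gamma$, by the choice of $\tau_t$. If $\gamma<1/2$, TPE therefore cannot settle on a region without eventually making unexplored regions look better.

### 3.2 Regret under a constant prior weight

We first take $W$ constant and let the bandwidth shrink polynomially. This includes the rate $t^{-1/(d+4)}$ of Scott's rule. All remaining proofs are in the appendix.

**Theorem 1.** *Let Assumptions 1–3 hold. Fix $\gamma\in(0,1/2)$, $W>0$ and an integer $M\ge1$. Let $h_t=h_1t^{-a}$, where $h_1\in(0,1]$ and $0<a<1/d$. There are $c,C>0$ such that, for all $T\ge2$,*
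$$c(\log T)^{-\beta/d}\le\sup_{f\in\mathcal F}\mathbb E\Big[\min_{t\le T}r_t\Big]\le C(\log T)^{-\beta/d}.$$
*The lower bound also holds for noise-free observations.*

TPE thus converges to the global minimum, but uniform random search, whose simple regret is $O(T^{-\beta/d})$, is exponentially faster in the worst case. Only $O(\log T)$ candidates are expected to come from the prior, and their descendants travel a short total distance. The theorem also implies a worst-case cumulative regret of at least $cT(\log T)^{-\beta/d}$.

## 4 TPE with a heavier prior

In the setting of Theorem 1, the pseudo-count $w_t$ tends to zero, so a single nearby observation removes the bonus. We now make the pseudo-count large enough to absorb the sampling error in (1). For $M\ge2$, set
$$D=\frac d\beta\cdot\frac M{M-1},\qquad\varepsilon=T^{-1/(2+D)},\tag{2}$$
with $D=d/\beta$ when $M=\infty$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $\gamma\in(0,1/2)$ and $M\in\{2,3,\dots,\infty\}$. Run Algorithm 1 with $h_t=\varepsilon^{1/\beta}$ and $W=\varepsilon^{-1-d/\beta}$. Then, for all $T\ge3$,*
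$$\sup_{f\in\mathcal F}\mathbb E[R_T]\le C(\log T)^C\,T^{\frac{1+D}{2+D}},$$
*where $C$ depends on $d,\beta,L,\gamma,K$ and $\Phi$, but not on $M$.*

The tuning uses no information about the noise, and the threshold is the empirical quantile, recomputed in every round.

The exponent can be explained informally as follows. A pseudo-count of $1/\varepsilon$ keeps the index optimistic up to an error of about $\varepsilon$. Locating a peak of height $\varepsilon$ takes about $\varepsilon^{-2-d/\beta}$ rounds, after which the peak holds a share $\varepsilon^{d/\beta}$ of the queries. Since candidates are drawn near past queries, this share then grows like $t^{M-1}$. It becomes constant after about $\varepsilon^{-2-D}$ rounds.

## 5 The cost of using few candidates

We now show that no other schedule improves this exponent. Consider any proposal of the form
$$\ell_t=\omega_t\,\mathrm{Unif}(\mathcal X)+\frac{1-\omega_t}{n_t}\sum_{i\in\mathcal G_t}\kappa_t(x_i,\cdot),\qquad t\ge1,\tag{3}$$
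where $\mathcal G_t$ indexes the $n_t$ smallest observations. The shares $\omega_t\in[0,1]$, sizes $n_t\in\{1,\dots,t\}$ and Markov kernels $\kappa_t$ are deterministic but otherwise arbitrary, and may depend on $T$. In particular, $n_t$ may be capped or grow like $\sqrt t$. Any rule that selects one of $M$ draws from $\ell_t$ satisfies
$$\mathbb P(x_{t+1}\in\cdot\mid x_1,y_1,\dots,x_t,y_t)\le M\ell_t(\cdot).\tag{4}$$

**Theorem 3.** *Let the noise be standard Gaussian. There are $c,T_0>0$, depending only on $d,\beta,L$, with the following property. For every $T\ge T_0$ and every real $M\ge2$, any algorithm satisfying (3) and (4) has*
$$\sup_{f\in\mathcal F}\mathbb E[R_T]\ge c\,T^{\frac{1+D}{2+D}}.$$
*With $D=d/\beta$, the bound holds for all algorithms.*

Together, Theorems 2 and 3 give the regret of optimally tuned TPE for every $M\ge2$, up to logarithmic factors. It exceeds the minimax rate by a factor $T^{\Theta(1/M)}$, which is polylogarithmic exactly when $M=\Omega(\log T/\log\log T)$.

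The lower bound does not involve $g_t$, so a better acquisition function cannot remove this loss. Nor can data-dependent weights on the good points, if they are at most a constant $A$ times the uniform weights, since (4) then holds with $AM$ in place of $M$.

## 6 Related work

Bergstra et al. [1] derived TPE from the expected improvement, and Song et al. [10] later showed that the density ratio corresponds to the probability of improvement. Watanabe [4] gives an empirical study of its components. BOHB [3] interleaves a fixed fraction of uniformly random queries, and its guarantee rests on those queries. Tiao et al. [9] replaced the two density estimates by a classifier.

The closest theoretical work is by Oliveira et al. [5], from whom we take the use of bounded threshold labels and the conversion of class probabilities into regret. Their bounds assume a fixed threshold, and their no-regret result requires an added confidence bound. Hashimoto et al. [11] analyse another classification-based optimiser, which uses multiplicative weights and assumes learnable sub-level sets. Neither analysis covers TPE.

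Optimistic pseudo-observations are a classical exploration device [12]. The growth of a good subpopulation under best-of-$M$ selection is known as takeover in evolutionary computation [13], and our use of nested sub-level sets resembles level-based analysis [14]. Theorem 3 combines the standard hidden-bump construction [6, 7] with a first-moment count over lines of descent, as used for branching processes.

## 7 Conclusion

This paper determined the worst-case regret of TPE with multivariate kernels and deterministic bandwidths. A constant prior weight gives only logarithmic convergence. A polynomially large weight gives the minimax rate of a problem of dimension $dM/(M-1)$, and no deterministic schedule does better.

The results are asymptotic. We have not optimised the logarithmic factor in Theorem 2, whose exponent depends on the noise law. Its tuning also requires the horizon and the smoothness. Data-dependent bandwidths, coordinate-wise densities and conditional search spaces remain open.

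# Appendix

## A Proofs

We collect auxiliary results first and then prove the three theorems in order.

Write $\lambda=\log T$, and let $\mathbb P_t$ denote probability given the first $t$ rounds. Constants $c,C>0$ may change between lines. They depend only on $d,\beta,L,\gamma,K,\Phi$, and in Section A.2 also on $W,M,a,h_1$. All $o(1)$ terms are uniform as $T\to\infty$.

In the upper bounds we take $T$ large, since smaller horizons are absorbed by the constants. We also shift $f$ so that $f(x^*)=0$, which does not affect the algorithm. Then $0\le f(x)\le L\|x-x^*\|^\beta\le F:=Ld^{\beta/2}$ on $\mathcal X$. Set
$$\bar\gamma=\tfrac12(\gamma+\tfrac12),\qquad\mathcal T=[\Phi^{-1}(\gamma/2),\,F+\Phi^{-1}(\bar\gamma)],\qquad A_u=\{x\in\mathcal X:f(x)\le u\}.$$
By compactness, $c\le\Phi'(\tau-u)\le C$ for $\tau\in\mathcal T$ and $u\in[0,F]$.

In the lower bounds we fix a smooth $\varphi$, supported in the unit ball, with $0\le\varphi\le\varphi(0)=1$. For a small constant $c_\varphi$, the bump
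$$f_{z,r}(x)=-\Delta\,\varphi((x-z)/r),\qquad\Delta=c_\varphi Lr^\beta,$$
belongs to $\mathcal F$ for every $z\in\mathcal X$. A query outside the ball $B(z,r)$ has regret $\Delta$.

### A.1 Auxiliary results

The normalising integral in $\kappa_h$ lies between $ch^d$ and $Ch^d$. Hence the weight $h^d\kappa_h(x',x)$ is at most $Ce^{-\|x-x'\|/h}$, is at least $c$ when $\|x-x'\|\le ch$, and is $(C/h)$-Lipschitz in $x$. A window has mass at most $Ce^{-v/2}$ beyond distance $vh$ from its centre.

We use the following form of Freedman's inequality, obtained by a union bound over dyadic values of the variance.

**Lemma A.1** (Freedman [15]). *Let $\zeta_i$ be martingale differences bounded by $C$, with conditional variances at most $Cv_i$, where the $v_i\in[0,C]$ are predictable. For each fixed $q$, with probability at least $1-T^{-q}$,*
$$\Big|\sum_{i\le t}\zeta_i\Big|\le C_q\Big(\sqrt{\lambda\textstyle\sum_{i\le t}v_i}+\lambda\Big)\qquad\text{for all }t\le T.$$

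The compensator of a sequence of events is the sum of their conditional probabilities given the preceding rounds.

**Lemma A.2.** *Suppose $h_t\ge c/T$. Fix at most $T$ levels $u$ and at most $T$ adapted sequences of events. There is an event $\mathcal E$, of probability at least $1-1/T$, on which the following hold.*

*(a) On every time interval, the count of each listed sequence differs from its compensator $\Lambda$ by at most $C(\sqrt{\lambda\Lambda}+\lambda)$.*

*(b) For $t\in[\sqrt T,T]$, we have $\tau_t\in\mathcal T$ and $\big|\frac1t\sum_{i\le t}\pi_t(x_i)-\gamma\big|\le C\sqrt{\lambda/t}$.*

*(c) For these $t$ and all $x\in\mathcal X$,*
$$|S_t(x)-\pi_t(x)N_t(x)|\le C\Big(\sqrt{\lambda N_t(x)}+\lambda+N_t(x)\sup_{\|x'-x\|\le\lambda^2h_t}|f(x')-f(x)|\Big).$$

*(d) For these $t$ and each listed $u$, if $n$ of the first $t$ queries lie in $A_u$, then at least $\gamma n-C(\sqrt{\lambda n}+\lambda)$ of them are indexed by $\mathcal G_t$.*

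*Proof.* Part (a) follows from Lemma A.1 and a union bound.

Next, apply Lemma A.1 to $\zeta_i=v_i(\mathbb 1\{y_i\le\tau\}-\Phi(\tau-f(x_i)))$, revealing $x_i$ before $y_i$. We use the weights $v_i=1$, the weights $v_i=\mathbb 1\{x_i\in A_u\}$ and, for each $t$, the weights $v_i=h_t^d\kappa_{h_t}(x_i,x)$. Take a union bound over a $1/T$-grid of $\tau\in\mathcal T$ and an $h_t/T$-grid of $x$. Monotonicity in $\tau$ and the Lipschitz property in $x$ extend the bounds to all $\tau\in\mathcal T$ and all $x$, at an additive cost $C$.

With $v_i=1$, the bounds at the two ends of $\mathcal T$ show that $\tau_t\in\mathcal T$. We may therefore substitute $\tau=\tau_t$. Exactly $n_t$ observations are at most $\tau_t$, which gives (b).

Queries farther than $\lambda^2h_t$ from $x$ have total weight at most $CTe^{-\lambda^2}\le1$. Together with $\Phi'\le C$, this gives (c).

For (d), the queries in $A_u$ have the largest values of $\pi_t$. By (b), the sum of $\pi_t$ over them is at least $n(\gamma-C\sqrt{\lambda/t})\ge\gamma n-C\sqrt{\lambda n}$. The bound with weights $\mathbb 1\{x_i\in A_u\}$ completes the proof. ∎

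The levels and event sequences used below are specified in advance, and there are polylogarithmically many. We take $\mathcal E$ to cover all of them.

Let $\Psi_m(q)=1-(1-q)^m$ and $P_t(\theta)=\mathbb P_t(b_t(x_{t+1})\ge\theta)$.

**Lemma A.3.** *Let $A\subset A'\subset\mathcal X$. Suppose that every $x'\notin A'$ with $I_t(x')\ge I_t(x)$ for some $x\in A$ has $b_t(x')\ge\theta$. Then, for every integer $1\le m\le M$,*
$$\mathbb P_t(x_{t+1}\in A')\ge\Psi_m(\ell_t(A))\,(1-2P_t(\theta))_+.$$

*Proof.* Let $H$ be the set of points whose index is at least that of some point of $A$. Put $H_1=H\cap A'\supset A$ and $H_2=H\setminus A'$. Write $p_j=\mathbb P_t(x_{t+1}\in H_j)$, so that $p_2\le P_t(\theta)$. If $M=\infty$ and $A\ne\emptyset$, then $p_1=1-p_2$, which suffices.

For finite $M$, let $a_j=\Psi_M(\ell_t(H_j))$. The query lies in $H$ whenever some candidate does, so $p_1+p_2\ge a_1$. Conditioning on no candidate falling in $H_2$ gives $p_1\ge a_1(1-a_2)$, and likewise $p_2\ge a_2(1-a_1)$.

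If $a_1\le1/2$, then $a_2\le2p_2$, so $p_1\ge a_1(1-2p_2)$. If $a_1>1/2$, then $p_1\ge a_1-p_2\ge a_1(1-2p_2)$. Finally, $a_1\ge\Psi_m(\ell_t(A))$. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Take $f=f_{z,r}$, with $z$ the centre of the cube and $r\le1/8$. Each candidate comes either from the prior or from the window of an earlier query, which we call its parent.

Let $s=2^{j_0}$ be a large constant. With probability at least $p_s=(W/(2W+2s))^{Ms}$, all candidates in the first $s$ rounds are prior draws outside $B(z,1/4)$. We condition on such a history.

Call the indices in $(2^j,2^{j+1}]$ epoch $j$. A query in this epoch has a specified parent with conditional probability at most $M/(\gamma2^j)$. The probability that some line of descent has $j$ consecutive children in epoch $j$ is therefore at most
$$2^{j+1}\binom{2^j}{j}\Big(\frac M{\gamma2^j}\Big)^j\le\frac{2^{j+1}(M/\gamma)^j}{j!}.$$
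The probability that some candidate in the epoch lies farther than $j^22^{-aj}$ from its parent is at most $CM2^je^{-j^2/2}$. Both bounds are summable. For large $j_0$, with probability at least $3/4$, neither event occurs in any epoch $j\ge j_0$. Every line of descent then moves by at most $j^32^{-aj}$ during epoch $j$.

Trace a query back through its parents until reaching an index $i$ that is at most $s$ or is a prior draw. Summing over epochs, the query lies within $\max(i,s)^{-a/2}\le1/8$ of $x_i$, provided $s$ is large. If $i\le s$, the query misses $B(z,r)$.

The probability that some prior draw with $s<i\le T$ lies within $r+i^{-a/2}$ of $z$ is at most
$$\sum_{i=s+1}^T\frac{MW}{\gamma(i-1)}\,C\big(r^d+i^{-ad/2}\big)\le C\big(r^d\lambda+s^{-ad/2}\big).$$
This is at most $1/4$ when $s$ is large and $r=c\lambda^{-1/d}$. Hence $\mathbb E[\min_tr_t]\ge p_s\Delta/2\ge c\lambda^{-\beta/d}$. No property of the noise was used.

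**Upper bound.** Call round $t$ weak if $\pi_t(x_{t+1})<\bar\gamma$. Choose an integer $R>2$ with $\gamma/(1-2/R)<\bar\gamma$. We claim that there is a constant $J$ such that, on $\mathcal E$, every interval $[s,R^Js)\subset[\sqrt T,T)$ contains at least $s$ weak rounds.

Suppose not, and let $\bar\tau_j=\max\{\tau_t:R^js\le t\le R^Js\}$. For $t\in[R^{j+1}s,R^Js]$, all but at most $R^js+s\le2t/R$ of the first $t$ queries satisfy $f(x_i)\le\bar\tau_j-\Phi^{-1}(\bar\gamma)$. Lemma A.2(b) gives
$$\gamma+o(1)\ge(1-2/R)\,\Phi\big(\tau_t-\bar\tau_j+\Phi^{-1}(\bar\gamma)\big).$$
Thus $\bar\tau_{j+1}\le\bar\tau_j-c$, with $c$ independent of $J$. For large $J$ this contradicts $\tau_t\in\mathcal T$, which proves the claim.

Fix $\gamma'\in(\bar\gamma,1/2)$, and let $q_t=\ell_t(\{I_t<\gamma'\})$ for $t\ge\sqrt T$. On $\mathcal E$, equation (1) and Lemma A.2(c) give $I_t=\pi_t+o(1)$ wherever $N_t\ge\lambda^2$. Elsewhere, $\ell_t\le(W+\lambda^2)/(\gamma th_t^d)=o(1)$, because $ad<1$. Consequently,
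$$q_t^M=\mathbb P_t\big(I_t(x_{t+1})<\gamma'\big)\ge\mathbb P_t(t\text{ is weak})-o(1).$$
By Lemma A.2(a), the sum of $q_t^M$ over each interval in the claim is at least $s/2$. There are at least $c\lambda$ disjoint such intervals, so on $\mathcal E$,
$$\sum_{\sqrt T\le t<T}q_t^M/t\ge c\lambda.\tag{5}$$

Let $r\in[1/\lambda,\sqrt d]$, and suppose that no query has entered $B(x^*,r)$ by time $t\ge\sqrt T$. On $B(x^*,r/2)$ we then have $N_t\le CTe^{-r/(2h_t)}=o(w_t)$, and hence $I_t>\gamma'$. The next query enters this ball if the first candidate is a prior draw inside it and all other candidates have index below $\gamma'$. This has probability at least $cr^dq_t^M/t$.

It follows that
$$\mathbb 1\{x_1,\dots,x_t\notin B(x^*,r)\}\exp\Big(cr^d\sum_{\sqrt T\le i<t}q_i^M/i\Big)$$
is a supermartingale. By (5), the probability that $\mathcal E$ holds and all $T$ queries miss $B(x^*,r)$ is at most $e^{-cr^d\lambda}$. Therefore
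$$\mathbb E\Big[\min_tr_t\Big]\le\frac FT+L\lambda^{-\beta}+L\int_0^\infty\beta r^{\beta-1}e^{-cr^d\lambda}\,dr\le C\lambda^{-\beta/d}.\qquad∎$$

### A.3 Proof of Theorem 2

Steps 1–3 show that a sub-level set holding a small share of the queries eventually holds almost all of them. Step 4 uses this to lower the threshold until the bonus is positive everywhere. Step 5 secures an initial share near the optimum, and Step 6 sums the regret.

We argue pathwise on $\mathcal E$, for times $4W\le t\le T$. Here $h=\varepsilon^{1/\beta}$ and $w=1/\varepsilon$. Since $d/\beta\le D\le2d/\beta$, we have $w\ge T^c$ and $\sqrt T\le W\le T\varepsilon$, uniformly in $M$. Set
$$m=\min(M,\lceil\lambda\rceil),\quad\rho=\lambda^2h,\quad\bar\varepsilon=\lambda^{10}\varepsilon,\quad\eta(u)=\lambda^{-4}u+\bar\varepsilon,\quad u^+=u+\eta(u).$$
Let $\Lambda_t(u)=\sum_{i<t}\mathbb P_i(x_{i+1}\in A_u)$ be the compensator of the number of queries in $A_u$.

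**Step 1: bounds on the index.** Whenever $\|x-x'\|\le\rho$,
$$|f(x')-f(x)|\le C\eta(f(x))/\lambda.\tag{6}$$
For $\beta\le1$, this follows from $\rho^\beta\le\lambda^4\varepsilon$. For $\beta>1$, a step of length $\lambda^5\rho$ against the gradient gives
$$0\le f(x)-\lambda^5\rho\|\nabla f(x)\|+L(\lambda^5\rho)^\beta.$$
Hence $\rho\|\nabla f(x)\|\le\lambda^{-5}f(x)+L\lambda^9\varepsilon$, and Taylor's formula gives (6).

Let $\nu=1/2-\bar\gamma$. Lemma A.2(c), equation (6) and the inequality $C\sqrt{\lambda N}\le\nu w/2+C'\lambda N/w$ yield
$$|S_t-\pi_tN_t|\le\nu w+\eta(f)N_t.$$
Since $b_t\le1/2$, the expression $\pi+(1-2\pi)b_t$ is non-decreasing in $\pi$. Equation (1) therefore gives
$$\min(\pi_t,\bar\gamma)+\nu b_t-\eta(f)\ \le\ I_t\ \le\ \pi_t+2b_t+\eta(f).\tag{7}$$

Few queries have a large bonus. Partition $\mathcal X$ into at most $Ch^{-d}$ cells of diameter at most $ch$. If $b_t(x_{t+1})\ge\theta$, then $N_t(x_{t+1})\le w/\theta$. For $\theta\le1$, this happens at most $Cw/\theta$ times in each cell. Lemma A.2(a) then gives
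$$\sum_{t<T}P_t(\theta)\le CW/\theta.\tag{8}$$

**Step 2: one round of selection.** By (6), a window centred in $A_u$ puts all but $Ce^{-\lambda^2/2}$ of its mass in $A_{u^+}$. Parts (a) and (d) of Lemma A.2 give the first bound below, and the prior gives the second:
$$\ell_t(A_{u^+})\ge\frac{G(\Lambda_t(u))}{t+C_0W},\qquad\ell_t(A)\ge\frac{W\operatorname{vol}(A)}t.\tag{9}$$
Here $G(z)=(z-C_0\sqrt{\lambda z})_+$ for a large constant $C_0$. The function $G$ is non-decreasing and 1-Lipschitz.

Call a level $u\ge0$ *admissible from time $s$* if $\Phi(\tau_t-u)\le\bar\gamma$ for all $t\in[s,T]$. All larger levels are then admissible too.

Let $u$ be admissible, $t\ge s$ and $\theta\ge\eta(u)$, so that $\eta(u^+)\le2\theta$. By (7), each $x\in A_{u^+}$ has $I_t(x)\ge\Phi(\tau_t-u^+)-2\theta$. A point $x'$ with $f(x')=u^++v$, $v>0$, and $b_t(x')<\theta$ has
$$I_t(x')\le\Phi(\tau_t-u^+)-(c-\lambda^{-4})v+4\theta.$$
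It can match the index of $x$ only if $v\le C\theta$. Lemma A.3 thus gives, for a constant $C_1\ge1$,
$$\mathbb P_t(x_{t+1}\in A_{u+C_1\theta})\ge\Psi_m\big(\ell_t(A_{u^+})\big)\,(1-2P_t(\theta))_+.\tag{10}$$

**Step 3: takeover.**

**Lemma A.4.** *Let $\delta\in(0,1]$, and let $u$ be admissible from a time $s\ge\lambda^5W/\delta$. Suppose that $\eta(u+\delta)\le\delta/\lambda^3$ and $\Lambda_s(u)\ge\alpha\ge w/8$. Then, for all $t\in[s,T]$,*
$$t-\Lambda_t(u+\delta)\le\lambda^7s\,(s/\alpha)^{1/(m-1)}.$$

*Proof.* Put $\theta=\delta/\lambda^3$ and $u_k=u+kC_1\theta$ for $0\le k\le\bar k:=\lceil2m\log_2T\rceil$. Since $\bar k=O(\lambda^2)$, all these levels are at most $u+\delta$. Define $\alpha_s=\alpha$ and
$$\alpha_{t+1}=\alpha_t+U_t(\alpha_t),\qquad U_t(z)=(1-2P_t(\theta))_+\,\Psi_m\Big(\frac{G(z)}{t+C_0W}\Big).$$
Then $\alpha_t\le t$, and $U_t$ is non-decreasing and $(m/t)$-Lipschitz on $[0,t]$. By (9) and (10),
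$$\Lambda_{t+1}(u_{k+1})\ge\Lambda_t(u_{k+1})+U_t(\Lambda_t(u_k)).$$

We claim that $\Lambda_t(u_k)\ge\alpha_t-2^{-k}t^{2m}$. This is clear for $t=s$ and for $k=0$. The induction step in $t$ is
$$\Lambda_{t+1}(u_{k+1})\ge\alpha_{t+1}-2^{-k-1}\big(t^{2m}+2mt^{2m-1}\big)\ge\alpha_{t+1}-2^{-k-1}(t+1)^{2m}.$$
Taking $k=\bar k$ gives $\Lambda_t(u+\delta)\ge\alpha_t-1$. It remains to bound $t-\alpha_t$.

Let $z_t=\alpha_t/t$. By concavity of $\Psi_m$,
$$\alpha_{t+1}\ge\alpha_t+(1-\chi_t)_+\Psi_m(z_t),\qquad\chi_t=2P_t(\theta)+C_0W/t+C_0\sqrt{\lambda/\alpha_t}.\tag{11}$$
By (8) and the assumptions on $s$ and $\alpha$, we have $\sum_{s\le t<T}(m\chi_t/t+m^2/t^2)=o(1)$. Suppose that $\Psi_m(z_i)\ge gz_i$ for all $i\in[t',t)$, where $0<g\le m$. Using $\log(1+x)\ge x-x^2$ in (11), we obtain
$$z_t\ge\tfrac12z_{t'}(t/t')^{g-1}.\tag{12}$$

Let $s_1\ge s$ be the first time that $z_t\ge\lambda^{-3}$, and let $s_2\ge s_1$ be the first time that $z_t\ge1/2$. Set either time to $T$ if it does not occur by then.

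Before $s_1$, the bound $\Psi_m(z)\ge mz-m^2z^2/2$ allows $g=m-1/\lambda$. As $z_t\le1$ and $T^{1/\lambda}=e$, equation (12) gives $s_1\le Cs(s/\alpha)^{1/(m-1)}$. Between $s_1$ and $s_2$, the bound $\Psi_m(z)\ge z(2-z)$ allows $g=3/2$, so $s_2\le4\lambda^6s_1$. The lemma follows for $t\le s_2$.

For $t\ge s_2$, with $s_2<T$, put $B_t=t-\alpha_t$. Then $B_{s_2}\le s_2/2$, and (11) gives
$$B_{t+1}\le B_t+(B_t/t)^2+\chi_t.$$
As long as $B_i\le0.6\,i$, the sum of the $\chi_i$ from $s_2$ onwards is at most
$$C\big(W/\theta+W\lambda+\sqrt{\lambda T}\big)\le0.1\,s,$$
where we used $W\ge\sqrt T$. Define $\bar B_{s_2}=0.6\,s_2$ and $\bar B_{t+1}=\bar B_t+(\bar B_t/t)^2$. Induction gives $B_t\le\bar B_t\le0.6\,t$. Moreover, $1/\bar B_{t+1}\ge1/\bar B_t-1/t^2$, so
$$\frac1{\bar B_t}\ge\frac1{0.6\,s_2}-\frac1{s_2-1}\ge\frac1{2s_2}.$$
Hence $t-\Lambda_t(u+\delta)\le2s_2+1$, which proves the lemma. ∎

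**Step 4: the threshold falls.** We show that level $0$ is admissible from a deterministic time $t_0$ with
$$\lambda^6W\le t_0\le\lambda^CW.\tag{13}$$
Let $\delta=\frac13\min\{1,\Phi^{-1}(\bar\gamma)-\Phi^{-1}(\gamma)\}$, which is a constant, and let $\theta=\delta/\lambda^3$. Since $\tau_t\in\mathcal T$, the level $\delta\lceil F/\delta\rceil$ is admissible from time $\lceil\lambda^6W\rceil$.

Suppose that $u\in[\delta,F+1]$ is admissible from $s\ge\lambda^6W$. We claim that $u-\delta$ is admissible from $s'=\lceil\lambda^8s^2/W\rceil$. This is vacuous if $s'>T$, so assume $s'\le T$.

The set $A_u$ has volume at least $c$. Equations (8), (10) and the second bound in (9) give
$$\Lambda_{2s}(u+C_1\theta)\ge\frac{cW}{2s}\big(s-CW/\theta\big)\ge c'W.$$
Apply Lemma A.4 from time $2s$ with $\alpha=c'W$, and then Lemma A.2(a). For every $t\ge s'$, a fraction $1-o(1)$ of the first $t$ queries lie in $A_{u+C_1\theta+\delta}$. Lemma A.2(b) now yields
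$$\tau_t\le u+\delta+\Phi^{-1}(\gamma)+o(1)\le u-\delta+\Phi^{-1}(\bar\gamma).$$
This proves the claim. Applying it $\lceil F/\delta\rceil$ times gives (13).

**Step 5: near-optimal points keep a share of the queries.** Let $J$ be the largest integer with $2^{-J}\ge\lambda^4\bar\varepsilon$, so that $J\le2\lambda$. Put
$$t_j=2^jt_0,\qquad v_j=4j\bar\varepsilon,\qquad a_j=2^jw/8.$$
We prove by induction that
$$\Lambda_{t_j}(v_j)\ge a_j\qquad\text{for }1\le j\le J\text{ with }t_j\le T.\tag{14}$$

Suppose that (14) first fails at $j+1$, where $j\ge0$, and let $t\in[t_j,t_{j+1})$. By Lemma A.2(a), at most $2a_{j+1}$ of the first $t$ queries lie in $A_{v_{j+1}}$. At these levels $\eta\le2\bar\varepsilon$. By (6), every query within distance $\rho$ of a point $x\in A_{v_j^+}$ therefore lies in $A_{v_{j+1}}$. Hence $N_t(x)\le Ca_{j+1}$ and $b_t(x)\ge c2^{-j}$.

Since level $0$ is admissible, $\pi_t\le\bar\gamma$ everywhere. For such $x$ and any $x'\in\mathcal X$, equation (7) and $c\le\Phi'\le C$ give
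$$I_t(x)\ge\Phi(\tau_t)+c2^{-j}-C\lambda\bar\varepsilon,\qquad I_t(x')\le\Phi(\tau_t)+2b_t(x')+\bar\varepsilon.$$
Lemma A.3 thus applies with $A=A_{v_j^+}$, $A'=A_{v_{j+1}}$ and $\theta=c'2^{-j}$. By (8) and (13), $\sum_tP_t(\theta)=o(t_j)$.

If $j=0$, then $A$ contains $B(x^*,\rho)\cap\mathcal X$, whose volume is at least $h^d$. So $\ell_t(A)\ge w/(2t_0)$ by (9), and $\Lambda_{t_1}(v_1)\ge(1-o(1))w/2\ge a_1$.

If $j\ge1$, then (9) gives $\ell_t(A)\ge(1-o(1))a_j/t$, where $a_j/t=o(1)$. Using $\Psi_m\ge\Psi_2$ and summing over $t$,
$$\Lambda_{t_{j+1}}(v_{j+1})\ge a_j+(2\log2-o(1))\,a_j\ge a_{j+1}.$$
Both cases contradict the assumed failure, which proves (14).

**Step 6: the regret.** For $1\le j\le J$, apply Lemma A.4 with $\delta=2^{-j}$, $u=v_j\le\delta$, $s=t_j$ and $\alpha=a_j$. Its conditions hold by (13), (14) and $\eta(2\delta)\le3\lambda^{-4}\delta$. Since $t_j/a_j\le\lambda^Ch^{-d}$, we obtain
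$$T-\Lambda_T(2^{1-j})\le\lambda^C2^jWh^{-d/(m-1)}.$$
This bound is trivially true when $t_j>T$.

If $m=M$, then $Wh^{-d/(m-1)}=\varepsilon^{-1-D}=T\varepsilon$. Otherwise, $h^{-d/(m-1)}\le T^{1/(\lambda-1)}\le e^2$ and $W\le T\varepsilon$. Summing over dyadic ranges of $u$ gives, on $\mathcal E$,
$$\int_0^F\big(T-\Lambda_T(u)\big)\,du\le2^{1-J}T+C(J+F)\lambda^CT\varepsilon\le\lambda^{C'}T\varepsilon.$$
The expectation of the left-hand side is $\mathbb E[R_T]$, and the complement of $\mathcal E$ contributes at most $F$. As $T\varepsilon=T^{(1+D)/(2+D)}$, the theorem follows. ∎

### A.4 Proof of Theorem 3

We hide a bump that cannot be located in the first $s$ rounds, and then bound how quickly queries can accumulate in it.

**The first $s$ rounds.** With $\varepsilon$ as in (2), let
$$r=c_0\varepsilon^{1/\beta},\qquad v=(2r)^d,\qquad s=\lceil\varepsilon^{-2-d/\beta}\rceil\le T.$$
Choose the constant $c_0$ so that $s\Delta^2v\le1/4$ and $(2c_0)^d\le1/32$. Draw $z$ uniformly from $\mathcal X$. Any point independent of $z$ lies in $B(z,r)$ with probability at most $v$.

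Let $P$ be the joint law of $z$ and the run on $f_{z,r}$. Define $Q$ in the same way, except that the objective is zero during the first $s$ rounds. Under $Q$, those rounds are independent of $z$. The chain rule gives $\mathrm{KL}(Q\|P)\le s\Delta^2v/2\le1/8$. By Pinsker's inequality, $P$ and $Q$ differ by at most $1/4$ in total variation.

Let $H$ be the number of queries in $B(z,r)$. It suffices to prove that
$$Q(H\ge T/2)\le1/4.\tag{15}$$
Indeed, (15) gives $P(H<T/2)\ge1/2$, so the average regret is at least $\Delta T/4\ge cT\varepsilon$.

If $D=d/\beta$, then $s=T$ and $\mathbb E_Q[H]\le vT$, which gives (15) for any algorithm. From now on, $M$ is finite.

**Lines of descent.** By (4), the conditional law of $x_{t+1}$ has a density at most $M$ with respect to $\ell_t$. Given $x_{t+1}$, draw a component of the mixture (3) from its posterior distribution, and call it the parent of the query. The joint conditional law of the parent and the query is then at most $M$ times their joint law under the mixture.

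Trace query $t$ back until reaching an index that is at most $s$ or whose parent is the prior. This gives a chain $i_0<i_1<\dots<i_k=t$, with $i_j>s$ for $j\ge1$. Fix such a chain, and let $\mathcal C$ be the event that it occurs. Let $\Omega=\{\max_i|y_i|\le\lambda\}$, so that $Q(\Omega)=1-o(1)$.

Define a law $Q'$ by changing $Q$ only at those rounds of the chain that come after $s$:

- At round $i_j$ with $j\ge1$, the parent is $i_{j-1}$ and the query is drawn from $\kappa_{i_j-1}(x_{i_{j-1}},\cdot)$.
- If $i_0>s$, the query at round $i_0$ is a prior draw.
- At each of these rounds, the observation is standard Gaussian.

On $\Omega$, the Gaussian likelihood ratio of each changed observation is at most $e^{\Delta\lambda}$. Put $M'=Me^{\Delta\lambda}$. On $\mathcal C\cap\Omega$,
$$\frac{dQ}{dQ'}\le\sigma(i_0)\prod_{j=1}^kM'\,\frac{1-\omega_{i_j-1}}{n_{i_j-1}}\,\mathbb 1\{i_{j-1}\in\mathcal G_{i_j-1}\},\tag{16}$$
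where $\sigma(i_0)=1$ if $i_0\le s$, and $\sigma(i_0)=M'\omega_{i_0-1}$ otherwise.

**Removing the objective from the ranks.** Under $Q'$, the noise variables $\xi_i$ are i.i.d. standard Gaussian. We have $y_i\le\xi_i$ for all $i$, with equality along the chain. Hence $i_{j-1}\in\mathcal G_{i_j-1}$ implies the event
$$E_j=\{\xi_{i_{j-1}}\text{ is among the }n_{i_j-1}\text{ smallest of }\xi_1,\dots,\xi_{i_j-1}\}.$$
The rank appearing in $E_j$ is uniform and independent of the relative order of the other variables in that list. That relative order determines $E_1,\dots,E_{j-1}$. The events $E_j$ are therefore independent, with probabilities $n_{i_j-1}/(i_j-1)$.

Under $Q'$, the noise sequence and the positions along the chain are jointly independent of $z$. Integrating over $z$ first and using (16), we obtain
$$Q\big(\mathcal C\cap\Omega\cap\{x_t\in B(z,r)\}\big)\le v\,\sigma(i_0)\prod_{j=1}^kM'\,\frac{1-\omega_{i_j-1}}{i_j-1}.\tag{17}$$
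Neither the kernels nor the sizes $n_t$ appear in this bound.

**Summing over chains.** Let $v\mu_t$ be the sum of the right-hand side of (17) over all chains ending at $t$, and let $Z_t=\sum_{i\le t}\mu_i$. Then $\mu_t=1$ for $t\le s$, and
$$\mu_{t+1}=M'\big(\omega_t+(1-\omega_t)Z_t/t\big),\qquad t\ge s.$$
By induction, $Z_t\ge t$. Therefore $Z_{t+1}\le Z_t(1+M'/t)\le Z_t(1+1/t)^{M'}$, which gives
$$\mathbb E_Q[H\mathbb 1_\Omega]\le vZ_T\le vT\,(T/s)^{M'-1}.$$

By (2), $T/s\le\varepsilon^{-d/(\beta(M-1))}$. For large $T$, we also have $(M'-1)/(M-1)\le1+4\Delta\lambda$. Since $\Delta\lambda^2\to0$ uniformly in $M\ge2$,
$$v\,(T/s)^{M'-1}\le(2c_0)^d\,\varepsilon^{-4\Delta\lambda d/\beta}\le1/16.$$
Markov's inequality gives $Q(H\ge T/2)\le1/8+o(1)$. This proves (15) and the theorem. ∎
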